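# Bad Iterates of Stochastic Gradient Methods for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassani, Soltanolkotabi and Karbasi proved that a randomly chosen iterate of projected stochastic gradient ascent is, in expectation, a $1/2$ approximation for monotone DR-submodular maximization. We study how much of this guarantee holds for a single iterate. As their error term vanishes, the worst-case probability that the output has value at most $\delta\,\mathrm{OPT}$ lies between $\Omega(\delta^{16})$ and $2\delta$. Thus no constant ratio holds with high probability. The last iterate is worse. It can be below $\delta\,\mathrm{OPT}$ with probability $1-\delta$, even for set functions under a cardinality constraint, with i.i.d. samples and with their step sizes and gradient estimator. We also determine how many iterations the last iterate needs. If $\kappa$ and $\omega$ are the normalized smoothness and noise levels, the best nonincreasing schedule with steps at most $1/L$ needs $\Theta(\kappa+\kappa\omega^2)$ iterations to reach a constant ratio. For the random iterate, $O(\kappa+\omega^2)$ suffice.

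## 1 Introduction

Many objectives in recommendation and data summarization are averages of utilities with diminishing returns. They lead to the problem
$$\max_{x\in\mathcal K}F(x),\qquad F(x)=\mathbb E_\theta[F_\theta(x)],$$
where $\mathcal K$ is convex and $F$ is monotone and DR-submodular. Hassani, Soltanolkotabi and Karbasi [6] analyzed projected stochastic gradient ascent for this problem. Their algorithm takes $T$ steps from an arbitrary feasible point and returns a uniformly random iterate, whose expected value is at least $\mathrm{OPT}/2-O(1/\sqrt T)$.

The factor $1/2$ is now known to be optimal when all queries must be feasible [10]. However, the guarantee has two further qualifications: it concerns a random iterate, and it holds in expectation. Neither is needed with exact gradients [6]. For concave objectives, removing them costs only logarithmic factors [5, 8]. We therefore ask:

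> Once the guarantee in expectation has taken effect, how bad can an individual iterate be, and how often?

We prove the following.

- With probability $\Omega(\delta^{16})$, the random iterate can have value at most $\delta\,\mathrm{OPT}$, however small the error term of [6] is.
- This probability is never more than $2\delta+o(1)$. More precisely, the value asymptotically dominates the uniform distribution on $[0,\mathrm{OPT}]$ in the increasing concave order.
- The last iterate can have value at most $\delta\,\mathrm{OPT}$ with probability $1-\delta$. This happens in the main application of [6], stochastic submodular maximization under a cardinality constraint.
- Decaying the step sizes differently does not repair the last iterate. The number of iterations it needs is governed by the product of the smoothness and noise terms, where the bound of [6] has their sum. We give matching upper and lower bounds.

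In these examples the method is not trapped, since every stationary point has value at least $\mathrm{OPT}/2$. It leaves the good region, loses almost all of its value, and then recovers. The recovery is fast enough to keep the time average high.

## 2 Stochastic continuous submodular maximization

Let $\mathcal X=\prod_i[0,b_i]$ be a box and let $\mathcal K\subseteq\mathcal X$ be compact and convex. A differentiable $F:\mathcal X\to\mathbb R_+$ is *monotone* if $\nabla F\ge0$. It is *DR-submodular* if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. It is *$L$-smooth* if $\nabla F$ is $L$-Lipschitz in the Euclidean norm $\|\cdot\|$.

Our objectives have all three properties. We write $\mathrm{OPT}=F(x^*)=\max_{\mathcal K}F>0$ and assume $\frac12\|x-y\|^2\le R^2$ on $\mathcal K$. By [6, Section 7.1],
$$\langle\nabla F(x),y-x\rangle\ge F(y)-2F(x)\qquad\text{for all }x,y\in\mathcal X.\tag{2.1}$$

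The stochastic gradient method (SGM) starts from $x_1\in\mathcal K$ and sets
$$x_{t+1}=\mathcal P_{\mathcal K}(x_t+\mu_tg_t),\qquad t=1,\dots,T.$$
Conditionally on the past, the oracle satisfies $\mathbb E g_t=\nabla F(x_t)$ and $\mathbb E\|g_t-\nabla F(x_t)\|^2\le\sigma^2$. An *instance* consists of $F$, $\mathcal K$, $x_1$, the oracle, and the bounds $L,R,\sigma$. Put
$$\kappa=\frac{LR^2}{\mathrm{OPT}},\qquad\omega=\frac{\sigma R}{\mathrm{OPT}},\qquad\epsilon_T=\frac{\kappa+1}{T}+\frac{3\omega}{\sqrt T}.$$
Throughout, $\tau$ is uniform on $\{1,\dots,T\}$ and independent of the run. Theorem 4.3 of [6] implies $\mathbb EF(x_\tau)\ge\frac12(1-\epsilon_T)\mathrm{OPT}$ for the step sizes
$$\mu_t=\frac1{L+\sigma\sqrt t/R}.\tag{2.2}$$

In the discrete version of the problem, $f=\mathbb E_\theta f_\theta$ is an average of monotone submodular set functions on a ground set $E$. SGM is applied to the multilinear extension $F(x)=\mathbb Ef(S)$, where $S$ contains each element $e$ independently with probability $x_e$. A cardinality constraint corresponds to $\mathcal K_k=\{x\in[0,1]^E:\sum_ex_e\le k\}$. The estimator of [6, Appendix D] draws fresh $\theta$ and $S$ and returns
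$$g_e=f_\theta(S\cup\{e\})-f_\theta(S\setminus\{e\}),\qquad e\in E.\tag{2.3}$$

## 3 Background and related work

Most work following [6] concerns the approximation factor. Stochastic continuous greedy [9] and boosted gradient ascent [14] reach $1-1/e$ by querying points between the origin and $\mathcal K$. Pedramfar and Aggarwal [10] proved that $1/2$ cannot be improved with polynomially many feasible queries. Such results limit the best value that an algorithm can find, whereas we ask how far SGM can fall below values that it has already found.

The closest work is that of Becker et al. [1], who give high-probability bounds for the average of $F(x_t)$ along a run. Our results show that this concentration does not pass to the returned point. We know of no earlier example in which SGM loses every constant factor while $\epsilon_T\to0$.

For concave objectives, the last iterate loses a logarithmic factor under standard step sizes [11, 5], and suitable schedules remove this loss [7, 13]. Liu and Zhou [8] proved the last-iterate rate $O(LR^2/T+\sigma R/\sqrt T)$ for smooth concave functions with linearly decaying steps. Theorem 4.4 rules out a submodular analogue at every positive ratio.

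Several of our tools have precedents:

- Past iterates are used as comparison points in [11], and excursions from a level set are studied in [2].
- The proof of Theorem 4.5 combines the moving comparison point of [13, 8] with the Moreau envelope as used in [3].
- Robust cycles serve as counterexamples in [4], and multiplicative noise is known to mislead SGD on nonconvex functions [15].
- To restore DR-submodularity, we add a concave function of the total mass that bends on a thin band. This device appears in [10], and a related correction appears in [12].

## 4 Main results

### 4.1 The distribution of the random iterate

Markov's inequality and the guarantee of [6] bound the probability of a nearly worthless output only by about $1/2$. Our first theorem gives a bound that vanishes with the value.

**Theorem 4.1 (Upper bound on the tail).** *Run SGM with the steps (2.2) and let $X=F(x_\tau)/\mathrm{OPT}$. For all $v,\delta\in(0,1]$,*
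$$\mathbb E(v-X)_+\le\frac{v^2+\epsilon_T}{2}\qquad\text{and}\qquad\mathbb P(X\le\delta)\le2\delta+\sqrt{\epsilon_T}.$$

A uniform variable $U$ on $[0,1]$ has $\mathbb E(v-U)_+=v^2/2$, so the first inequality is the domination announced above. The case $v=1$ recovers the factor $1/2$. The next theorem shows that a polynomial tail is unavoidable.

**Theorem 4.2 (Lower bound on the tail).** *For all $\delta,\epsilon\in(0,1)$ and all sufficiently large $T$, there is an instance with $\epsilon_T\le\epsilon$ on which SGM with the steps (2.2) satisfies*
$$\mathbb P\big(F(x_\tau)\le\delta\,\mathrm{OPT}\big)\ge\delta^{16}/1200.$$

Hence, as $\epsilon_T\to0$, the best ratio that the algorithm of [6] guarantees with probability $1-\eta$ is $\eta^{\Theta(1)}$ for small $\eta$.

### 4.2 Set functions under a cardinality constraint

Theorem 4.2 uses a specially shaped simplex and an oracle that depends on time and position. Bad iterates also occur without either freedom.

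**Theorem 4.3 (Cardinality constraint).** *For every $\delta\in(0,1)$ there is $C$ such that the following holds for every $T\ge C$. There are $k$, a distribution over monotone submodular set functions $f_\theta$, and $x_1\in\mathcal K_k$, such that SGM over $\mathcal K_k$ with i.i.d. samples, the estimator (2.3) and the steps (2.2) satisfies:*

1. *$\kappa\le C\sqrt T$ and $\omega\le C$, so that $\mathbb EF(x_\tau)\ge(\frac12-O(T^{-1/2}))\mathrm{OPT}$;*
2. *$\mathbb P(F(x_{T+1})\le\delta\,\mathrm{OPT})\ge1-\delta$;*
3. *$\mathbb P(F(x_\tau)\le\delta\,\mathrm{OPT})\ge1/C$.*

The distribution has only two atoms: a constant fraction of the users share one utility, and the others have utility zero. Every step size is below $1/L$, so with exact gradients the objective would never decrease.

### 4.3 The number of iterations needed by the last iterate

We now allow the schedule to be tuned with knowledge of $T$ and of all the parameters.

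**Theorem 4.4 (Lower bound on the horizon).** *For every $\delta\in(0,1)$ there are $c>0$ and a dimension $n$ with the following property. Let $L,R,\sigma,V>0$ satisfy*
$$V\le cLR^2,\qquad T\le c\,\frac{LR^2}{V}\Big(1+\frac{\sigma^2R^2}{V^2}\Big).$$
*For any steps $1/L\ge\mu_1\ge\dots\ge\mu_T>0$, there is an $n$-dimensional instance with $V\le\mathrm{OPT}\le2V$ and $\mathbb EF(x_{T+1})\le\delta\,\mathrm{OPT}$.*

**Theorem 4.5 (Upper bound on the horizon).** *Let $0<\mu_t\le1/L$ and $S_t=\sum_{i=t}^T\mu_i$. For every $s\le T$,*
$$\mathbb EF(x_{T+1})\ge\frac{\mathrm{OPT}}2-\frac{R^2}{2S_s}-\sigma^2\sum_{t=s}^T\mu_t^2\Big(L+\frac3{2S_t}\Big).\tag{4.1}$$
*In particular, let $0<\epsilon\le\kappa$ and $T\ge\kappa/\epsilon+\kappa\omega^2/\epsilon^3$. Then the steps $\mu_t=R^2(T+1-t)/(\epsilon T^2\,\mathrm{OPT})$ give $\mathbb EF(x_{T+1})\ge(\frac12-5\epsilon)\mathrm{OPT}$.*

For any fixed ratio in $(0,1/2)$ and large $\kappa$, the last iterate therefore needs $\Theta(\kappa+\kappa\omega^2)$ iterations under the best nonincreasing schedule bounded by $1/L$. When $\omega^2=\kappa$, this is the square of the number that suffices for the random iterate.

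**Remark 4.6.** The order $\sqrt T$ for $\kappa$ in Theorem 4.3 cannot be reduced. Fix $\omega>0$, let $1\le\kappa=o(\sqrt T)$, and use the steps (2.2). Applying (4.1) to the last $\lceil T^{3/4}\kappa^{-1/2}\rceil$ steps gives the ratio $\frac12-O(\kappa^{1/2}T^{-1/4})=\frac12-o(1)$.

## 5 Conclusion

Both the random choice of the output and the expectation are essential in the guarantee of [6]. Without the first, the ratio can be arbitrarily close to zero. Without the second, the ratio decays polynomially with the failure probability.

Our examples use worst-case starting points, and they do not prevent one from selecting a good iterate by estimating function values. We leave open the exact tail exponent, which lies between $1$ and $16$. We also do not know whether the tail is polynomial under a cardinality constraint.

## 6 Proofs

### 6.1 A preliminary lemma

**Lemma 6.1.** *Let $x^+=\mathcal P_{\mathcal K}(x+\mu g)$ be one step of SGM with $\mu\le1/L$, and let $z\in\mathcal K$ be determined by the past. Conditionally on the past,*
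$$\mathbb E\Big[F(x^+)-\frac{\|x^+-z\|^2}{2\mu}\Big]\ge F(x)+\langle\nabla F(x),z-x\rangle-\frac{\|x-z\|^2}{2\mu}-\mu\sigma^2.$$

**Proof.** Put $\xi=g-\nabla F(x)$. Smoothness and the optimality condition of the projection give, respectively,
$$F(x^+)\ge F(x)+\langle\nabla F(x),z-x\rangle+\langle g-\xi,x^+-z\rangle-\tfrac L2\|x^+-x\|^2,$$
$$2\mu\langle g,x^+-z\rangle\ge\|x^+-x\|^2+\|x^+-z\|^2-\|x-z\|^2.$$
The point $\bar x=\mathcal P_{\mathcal K}(x+\mu\nabla F(x))$ is determined by the past, and $\|x^+-\bar x\|\le\mu\|\xi\|$. Hence $\mathbb E\langle\xi,x^+-z\rangle=\mathbb E\langle\xi,x^+-\bar x\rangle\le\mu\sigma^2$. Combining the three bounds proves the lemma. ∎

### 6.2 Upper bound on the tail (Proof of Theorem 4.1)

Scale so that $\mathrm{OPT}=1$, and fix $v\in(0,1]$. Let $z_t$ be the latest of $x_1,\dots,x_t$ whose value is at least $v$, or $x^*$ if there is none. Put $d_t=\frac12\mathbb E\|x_t-z_t\|^2\le R^2$.

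Since $z_{t+1}\in\{z_t,x_{t+1}\}$, we have $\|x_{t+1}-z_{t+1}\|\le\|x_{t+1}-z_t\|$. Lemma 6.1 therefore gives
$$\mathbb E\langle\nabla F(x_t),z_t-x_t\rangle\le\mathbb EF(x_{t+1})-\mathbb EF(x_t)+\frac{d_t-d_{t+1}}{\mu_t}+\mu_t\sigma^2.$$
The steps are nonincreasing, so the right sides sum to at most $1+R^2/\mu_T+2\sigma R\sqrt T=T\epsilon_T$.

If $F(x_t)\ge v$, then $z_t=x_t$ and the inner product is zero. Otherwise it is at least $v-2F(x_t)$ by (2.1). Thus
$$\mathbb E\big[(v-2X)\mathbf 1\{X<v\}\big]\le\epsilon_T.\tag{6.1}$$
The same argument with $z_t\equiv x^*$ gives $1-2\mathbb EX\le\epsilon_T$.

The function $I(v)=\mathbb E(v-X)_+$ is Lipschitz, and $I'(v)=\mathbb P(X<v)$ almost everywhere. Inequality (6.1) reads $2I-vI'\le\epsilon_T$, so $(I(v)-\epsilon_T/2)/v^2$ is nondecreasing. Its value at $v=1$ is $1-\mathbb EX-\epsilon_T/2\le1/2$. This proves the first claim.

For the second, take $v=\delta+\sqrt{\delta^2+\epsilon_T}\le2\delta+\sqrt{\epsilon_T}$. If $v>1$ there is nothing to prove. Otherwise
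$$\mathbb P(X\le\delta)\le\frac{I(v)}{v-\delta}\le\frac{v^2+\epsilon_T}{2(v-\delta)}=v.\qquad∎$$

### 6.3 Lower bound on the tail (Proof of Theorem 4.2)

We first construct a closed curve whose velocity is compatible with the gradients of a submodular function. We then make SGM follow this curve. Appendix A proves the following lemma.

**Lemma 6.2.** *Let $m\ge1$ and $D=577^m$. There are a closed curve $\gamma:[0,D]\to\mathbb R_+^m$ and a function $\alpha:[0,D)\to(0,1]$ with maximum $1$ that have the following properties. On each interval $[i,i+1)$ with $i$ an integer, $\gamma$ is affine and $\alpha$ is constant. On one such interval, $\alpha=(2/3)^m$. With $\gamma'$ denoting the right derivative,*
$$\langle\gamma'(t),\gamma(s)-\gamma(t)\rangle\ge(\alpha(s)-\alpha(t))_+-\alpha(t)\qquad\text{for all }s,t\in[0,D).\tag{6.2}$$

Take $m=\lceil\log_{3/2}(1/\delta)\rceil$. Since $(3/2)^{16}>577$, we have $D\le577\,\delta^{-16}$. Put $G^2=2+\max_t\|\gamma'(t)\|^2$. Fix an integer $n\ge32G^2/\epsilon$ and let $N=nD$.

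**The objective.** For $i=0,\dots,N-1$, with indices taken modulo $N$, define
$$z_i=\big(\gamma(i/n),\,e_i/n\big)\in\mathbb R^m_+\times\mathbb R_+^N,\qquad\alpha_i=\alpha(i/n),\qquad v_i=n(z_{i+1}-z_i).$$
Then $v_i=(\gamma'(i/n),e_{i+1}-e_i)$, so $\|v_i\|\le G$. Let $\mathcal K$ be the convex hull of the $z_i$, and let $R^2$ be half its squared diameter.

Let $F(x,y)$ be the multilinear extension of the facility location function $S\mapsto\max_{i\in S}\alpha_i$, evaluated at $ny\in[0,1]^N$. It is smooth, monotone and DR-submodular. Moreover $F(z_i)=\alpha_i$ and $\mathrm{OPT}=1$.

For $j\ne i$, inequality (6.2) and $\langle e_{i+1}-e_i,e_j-e_i\rangle\ge0$ give
$$\langle\nabla F(z_i),z_j-z_i\rangle=(\alpha_j-\alpha_i)_+-\alpha_i\le\langle v_i,z_j-z_i\rangle.$$
Hence $a_i=\nabla F(z_i)-v_i$ lies in the normal cone of $\mathcal K$ at $z_i$.

**The oracle.** Set $L=4G^2T/(nR^2)$ and $\sigma^2=4G^2L/n$. For large $T$, the function $F$ is $L$-smooth, $L\ge2n$, and $\sigma^2\ge4\max_i\|a_i\|^2$. Also $\epsilon_T=16G^2/n+1/T\le\epsilon$.

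Since $\sigma\sqrt T/R=L$, the numbers $p_t=n\mu_t$ lie in $[p/2,p]$, where $p=n/L\le1/2$. At the vertex $z_i$ and time $t$, the oracle returns
$$g_t=\begin{cases}v_i/p_t&\text{with probability }p_t,\\a_i/(1-p_t)&\text{otherwise.}\end{cases}$$
Elsewhere it returns the exact gradient. The oracle is unbiased, and its variance is at most $2G^2/p+2\|a_i\|^2\le\sigma^2$. In the first case SGM moves to $z_{i+1}$, and in the second it stays at $z_i$.

**The time spent at low values.** Call the $n$ consecutive vertices of value $(2/3)^m\le\delta$ *low*, and start at the first of them. If the run makes $J$ moves, then at least $J/D$ of these moves start at a low vertex. Therefore
$$pT\,\mathbb P(x_\tau\text{ is low})\ge\sum_{t=1}^Tp_t\,\mathbb P(x_t\text{ is low})\ge\frac{\mathbb EJ}D\ge\frac{pT}{2D}.$$
Finally, $1/(2D)\ge\delta^{16}/1200$. ∎

### 6.4 Cardinality constraint (Proof of Theorem 4.3)

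Let $\Delta$ be the probability simplex with coordinates $0,\dots,m$. For $w\in\Delta$ and a parameter $\Gamma\ge2$, define $\Pi_h(w,g)\in\Delta$ by
$$\Pi_h(w,g)_j=\big(w_j+h\Gamma^j(g_j-\nu)\big)_+,\tag{6.3}$$
where $\nu$ makes the coordinates sum to one. This is the projection of $(w_j+h\Gamma^jg_j)_j$ onto $\Delta$ in the norm given by $\|y\|_\Gamma^2=\sum_jy_j^2/\Gamma^j$. It is unchanged if the same constant is added to every $g_j$. Since projections are nonexpansive,
$$\|\Pi_h(w,g)-\Pi_{h'}(w,g)\|\le\Gamma^m|h-h'|\,\|g\|.\tag{6.4}$$
Appendix B constructs an attracting cycle for this iteration.

**Lemma 6.3.** *For every $\delta\in(0,1)$ there are integers $m,\Gamma,B\ge2$ with the following property. For every $0<h\le1/B$, there are a monotone DR-submodular $\phi:\mathbb R_+^{m+1}\to\mathbb R_+$ and a cyclic sequence of distinct points $w^0=e_0,w^1,\dots,w^{M-1}\in\Delta$, with $M\le B/h$, such that:*

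- *(a) $\phi(0)=0$, $1\le\max_\Delta\phi\le2$, $\|\nabla\phi\|\le B$, and $\phi$ is $(B/h)$-smooth.*
- *(b) If $w\in\Delta$ and $\|w-w^i\|\le h/B$, then $\Pi_h(w,\nabla\phi(w))=w^{i+1}$.*
- *(c) There is an interval of at least $1/(Bh)$ indices, called low, such that $\phi(w)\le\delta$ whenever $w\in\Delta$, $i$ is low, and $\|w-w^i\|\le h/B$.*
- *(d) There is a variant of $\phi$ that satisfies (a) and (c), and satisfies (b) for $i\ne0$. For this variant, $\Pi_\mu(e_0,\nabla\phi(e_0))=e_0$ for all $\mu>0$, and $\Pi_h(e_0,\nabla\phi(e_0)+ae_2)=w^1$ for some $a\in[0,1]$.*

Apply the lemma with $\delta/2$ in place of $\delta$ and with $h=c/\sqrt T$. Here $c>0$ is small and depends only on $\delta$. Put $B_1=2\Gamma^mB$ and $p=1/B_1$. The cardinality $k$ is chosen last.

**The instance.** Let $E$ be the disjoint union of sets $E_0,\dots,E_m$ with $|E_j|=k\Gamma^j$, so that $|E|\le2k\Gamma^m$. Define
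$$w(x)_j=\frac1k\sum_{e\in E_j}x_e,\qquad\tilde F(x)=k\phi(w(x)),\qquad f(S)=\tilde F(\mathbf 1_S),\qquad f_\theta=\frac\theta pf,$$
where $\theta$ is Bernoulli with mean $p$. Each $f_\theta$ is monotone and submodular, and $\mathbb Ef_\theta=f$.

The second differences of $f$ are at most $B/(hk)$ in absolute value. Hence its multilinear extension $F$ is $L$-smooth with $L=B_1/h$. By (a), so is $\tilde F$. The marginal values of $f$ are at most $B$, so (2.3) has second moment at most $|E|B^2/p$. We may therefore take $\sigma=B_1^2\sqrt k$ and $R^2=k$. The steps (2.2) then do not depend on $k$, and
$$h_t:=\frac{\mu_t}p=\frac h{1+B_1h\sqrt t}\in[(1-B_1c)h,\,h].$$

**An idealized run.** Let $\tilde x_t$ be the run that uses the gradients $(\theta_t/p)\nabla\tilde F(\tilde x_t)$. Start it at the point that is constant on each $E_j$ and has $w(\tilde x_1)=w^{i_0}$, where $i_0$ is chosen below.

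Its iterates remain constant on each $E_j$. They have total mass $k$ because the gradients are nonnegative. The constraints $x_e\le1$ hold automatically, since $x_e=w_j/\Gamma^j$. Thus $w=w(\tilde x_t)$ is unchanged if $\theta_t=0$, and is replaced by $\Pi_{h_t}(w,\nabla\phi(w))$ if $\theta_t=1$.

Choose $c$ so that $\Gamma^mBB_1c\le1/B$. By (b), (6.4) and induction, the run is within $h/B$ of $w^{i_0+j}$ after $j$ nonzero samples.

The number $J$ of nonzero samples has mean $pT$ and variance at most $T$. Choose $i_0$ so that $i_0+\lfloor pT\rfloor$ is a middle index of the low interval, modulo $M$. For large $T$, Chebyshev's inequality bounds the probability that the final index is not low by
$$\mathbb P\Big(|J-pT|>\frac1{4Bh}\Big)\le16B^2c^2,$$
which is at most $\delta/2$ for small $c$.

Next, at least $(Jh/B-1)/(Bh)$ of the $J$ moves start at a low index. The expected number of such moves is $pT$ times the probability that the index at time $\tau$ is low. This probability is therefore at least $B^{-2}-1/(BhpT)$, which exceeds $1/(2B^2)$ for large $T$.

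**The actual run.** Fix $T$ and let $k\to\infty$. The implied constants below do not depend on $k$.

For $x\in\mathcal K_k$, the random set $S$ satisfies $\mathbb E\|w(\mathbf 1_S)-w(x)\|^2\le1/k$. Hence $|F-\tilde F|\le B\sqrt k$ on $\mathcal K_k$. It follows that $\mathrm{OPT}/k\to\max_\Delta\phi\in[1,2]$, which proves claim 1.

For $e\in E_j$, the marginal value $f(S\cup\{e\})-f(S\setminus\{e\})$ differs from $\partial_e\tilde F(x)=\partial_j\phi(w(x))$ by at most
$$\frac Bh\Big(\|w(\mathbf 1_S)-w(x)\|+\frac1k\Big).$$
So the estimator (2.3) differs from $(\theta/p)\nabla\tilde F(x)$ by $O(1)$ in expected norm.

Start the actual run at $\tilde x_1$ and use the same $\theta_t$ in both runs. Nonexpansiveness of the projection gives
$$\mathbb E\|x_{t+1}-\tilde x_{t+1}\|\le(1+1/p)\,\mathbb E\|x_t-\tilde x_t\|+O(1).$$
Thus $\mathbb E\|x_t-\tilde x_t\|=O(1)$ for all $t\le T+1$, and $(F(x_t)-\tilde F(\tilde x_t))/k\to0$ in probability. By (c), $\tilde F(\tilde x_t)\le\delta k/2$ at low indices. Claims 2 and 3 follow for large $k$. ∎

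### 6.5 Lower bound on the horizon (Proof of Theorem 4.4)

Rescale so that $R=V=1$. The hypotheses become $L\ge1/c$ and $T\le cL(1+\sigma^2)$. Use variant (d) of Lemma 6.3 with $\delta/3$ in place of $\delta$ and with $h=B_1/L$, where $B_1=2\Gamma^mB$.

Substitute $x_j=\Gamma^{-j/2}w_j$, put $F(x)=\phi(w)$, and let $\mathcal K$ be the image of $\Delta$. Then $F$ is $L$-smooth and $1\le\mathrm{OPT}\le2$. The set $\mathcal K$ has squared diameter at most $2$. Also $\|\nabla F\|\le G:=3\Gamma^{m/2}B$. Euclidean projected steps in $x$ are exactly the steps (6.3), so we describe gradients in the $w$ coordinates.

Call step $t$ *large* if $\mu_t\ge G^2h/\sigma^2$. The large steps form an initial segment of the run. Put $p_t=\mu_t/h\le1/2$. At the large steps from some time $s$ onward, the oracle behaves as follows:

- At $w\ne e_0$, it returns $\nabla\phi(w)/p_t$ with probability $p_t$, and $0$ otherwise.
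- At $e_0$, it returns $(\nabla\phi(e_0)+ae_2)/p_t$ with probability $p_t$, and $-ae_2/(1-p_t)$ otherwise.

At all other steps it returns the exact gradient. The oracle is unbiased, and its variance in the $x$ coordinates is at most $G^2/p_t\le\sigma^2$. A noisy step moves $w^i$ to $w^{i+1}$ with probability $p_t$ and otherwise leaves it fixed.

Let $i^*<M$ be a middle index of the low interval, and let $P$ be the sum of $p_t$ over the large steps.

- If $P<i^*$, take $s=1$ and start at $w^{\lfloor i^*-P\rfloor}$.
- Otherwise start at $e_0$, where exact steps leave the iterate fixed. Choose $s$ so that the $p_t$ of the noisy steps sum to within $1$ of $i^*$.

In both cases, the index after the large steps, before reduction modulo $M$, has mean within $1$ of $i^*$ and variance at most $M\le B/h$. For small $c$, Chebyshev's inequality shows that this index is low except with probability $16B^3h\le\delta/6$.

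Each remaining step has size at most
$$\min\Big\{\frac1L,\frac{G^2B_1}{L\sigma^2}\Big\}\le\frac{2G^2B_1}{L(1+\sigma^2)}.$$
An exact step of size $\mu$ increases $F$ by at most $G^2\mu$. Together, these steps therefore add at most $2cG^4B_1$, which is at most $\delta/3$ for small $c$. Hence
$$\mathbb EF(x_{T+1})\le\frac\delta3+\frac\delta3+2\cdot\frac\delta6\le\delta\,\mathrm{OPT}.\qquad∎$$

### 6.6 Upper bound on the horizon (Proof of Theorem 4.5)

Define $\lambda_{T+1}=0$ and $\lambda_t=(\lambda_{t+1}+\mu_t)/(1+L\mu_t)$. Then
$$0<1-L\lambda_t=\prod_{i=t}^T(1+L\mu_i)^{-1}\le\frac1{1+LS_t}.$$
Consequently $1/(\lambda_{t+1}+\mu_t)\le1/\lambda_t\le L+1/S_t$. Let $\Psi_{T+1}=F$, and for $t\le T$ and $x\in\mathcal K$ let
$$\Psi_t(x)=\max_{z\in\mathcal K}\Big\{F(z)-\frac{\|x-z\|^2}{2\lambda_t}\Big\}\ge F(x).$$

Condition on the past at time $t$, and let $z$ attain the maximum in $\Psi_t(x_t)$. Write $\lambda=\lambda_{t+1}$, $\mu=\mu_t$, $\beta=\mu/(\lambda+\mu)$ and $d=\|x_{t+1}-z\|^2$. We test the maximum in $\Psi_{t+1}(x_{t+1})$ at the point $(1-\beta)z+\beta x_{t+1}$. By smoothness,
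$$\Psi_{t+1}(x_{t+1})\ge(1-\beta)F(z)+\beta F(x_{t+1})-\frac{\lambda(1+L\mu)}{2(\lambda+\mu)^2}\,d.$$
This also holds when $\lambda=0$. Since $L\lambda\le1$, the coefficient of $d$ is at most $\beta/(2\mu)$ in absolute value.

Now apply Lemma 6.1 together with $F(x_t)+\langle\nabla F(x_t),z-x_t\rangle\ge F(z)-\frac L2\|x_t-z\|^2$. This gives
$$\mathbb E\Psi_{t+1}(x_{t+1})\ge F(z)-\frac{1+L\mu}{2(\lambda+\mu)}\|x_t-z\|^2-\frac{\mu^2\sigma^2}{\lambda+\mu}\ge\Psi_t(x_t)-\mu_t^2\sigma^2\Big(L+\frac1{S_t}\Big).$$
Summing, we obtain for $s\le t\le T+1$
$$\mathbb EF(x_t)\le\mathbb EF(x_{T+1})+\sigma^2\sum_{i=s}^T\mu_i^2\Big(L+\frac1{S_i}\Big).\tag{6.5}$$

On the other hand, Lemma 6.1 with $z=x^*$ and inequality (2.1) give
$$\sum_{t=s}^T\mu_t\,\mathbb E\big[F(x_t)+F(x_{t+1})-\mathrm{OPT}\big]\ge-R^2-\sigma^2\sum_{t=s}^T\mu_t^2.$$
Insert (6.5), divide by $2S_s$, and use $S_s\ge S_t$. This proves (4.1).

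For the last claim, scale so that $R=\mathrm{OPT}=1$. Then $\mu_1=1/(\epsilon T)\le1/L$, $S_1\ge1/(2\epsilon)$, and $\mu_t^2/S_t\le2\mu_1/T$. With $s=1$, the error in (4.1) is at most
$$\epsilon+\frac{\kappa\omega^2}{\epsilon^2T}+\frac{3\omega^2}{\epsilon T}\le5\epsilon.\qquad∎$$

## A A Closed Curve that Spends a Polynomial Fraction of Its Time at Low Values

We prove Lemma 6.2. Inequality (6.2) forces the curve to move toward every point of much higher value, even while its own value is falling. We arrange this by giving each level of value its own coordinate.

Put $\beta_k=(2/3)^k$ and $D_k=577^{m-k}$ for $0\le k\le m$. For $k<m$, define $u_k,A_k>0$ by
$$u_k^2D_{k+1}=\beta_k/18,\qquad u_kA_k=2\beta_k.$$
Then $A_k^2=72\beta_kD_{k+1}$ and $u_kD_{k+1}=A_k/36$.

The curve has coordinates $0,\dots,m-1$ and is built from nested loops. Loop $m$ lasts one unit of time and moves no coordinate of its own. For $k<m$, loop $k$ has three parts:

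1. Coordinate $k$ rises from $0$ to $A_k$ at constant speed, in time $288D_{k+1}$.
2. Loop $k+1$ is executed, while coordinate $k$ decreases at speed $u_k$.
3. Coordinate $k$ returns to $0$ at constant speed, in time $288D_{k+1}$.

Thus loop $k$ lasts $D_k$. Coordinate $k$ stays in $[0,A_k]$ and is zero outside loop $k$. Let $\gamma$ be loop $0$, with all time intervals half-open. The *level* of a time $t$ is the largest $k$ such that $t$ belongs to loop $k$, and we set $\alpha(t)=\beta_k$.

It remains to prove (6.2). Let $t$ have level $k$, let $s$ have level $j$, and put $l=\min\{j,k\}$. We bound the contribution $\gamma_i'(t)(\gamma_i(s)-\gamma_i(t))$ of each coordinate $i$.

- If $i>k$, the contribution is zero.
- If $i=k<m$, it is at least $-A_k^2/(288D_{k+1})=-\beta_k/4$.
- If $i<l$, both times belong to loop $l$, so it is at least $-u_i^2D_l=-577^{-(l-1-i)}\beta_i/18$. These terms sum to at least $-\beta_l/9$.
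- If $i=j<k$, then $\gamma_i(s)\le A_i$ and $\gamma_i(t)\ge A_i-u_iD_{i+1}$. The contribution is at least $-u_i^2D_{i+1}=-\beta_l/18$.
- If $j<i<k$, then $\gamma_i(s)=0$. The contribution is at least $u_i(A_i-u_iD_{i+1})=\frac{35}{18}\beta_i$.

Suppose first that $j\ge k-1$. The total is then at least $-\beta_k/4-\beta_l/6\ge-\beta_k/2$, while the right side of (6.2) is at most $-\beta_k/2$.

Now suppose that $j\le k-2$. The term $i=j+1$ is then present, so the total is at least
$$\frac{35}{27}\beta_j-\frac16\beta_j-\frac14\beta_k\ge\beta_j-2\beta_k.$$
The last expression is the right side of (6.2). ∎

## B A DR-Submodular Function with an Attracting Cycle through Low Values

We prove Lemma 6.3. Let $m\ge5$ be large and put $\Gamma=16m^3$. Assume $2h\Gamma^m\le1/m^2$, which holds once $B$ is large enough.

We start from the linear function with coefficients $r_j=1-j/m$. We first steer the iteration (6.3) around a cycle by changing the gradient $r$ by at most $5/m$ at each step. We then realize these changes by a DR-submodular function.

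**Two facts about one step.** Let $g\in[0,2]^{m+1}$ and $w^+=\Pi_h(w,g)$. The multiplier $\nu$ lies between $\min_jg_j$ and $\max_jg_j$. Hence
$$|w_i^+-w_i|\le2h\Gamma^i\qquad\text{and}\qquad\sum_{i<j}|w_i^+-w_i|\le4h\Gamma^{j-1}.$$
We use two consequences.

- **(F1)** If $w_i=0$ for all $i>j$, then $\nu\ge g_j-4/\Gamma$. Otherwise coordinate $j$ would gain more than $4h\Gamma^{j-1}$ and no later coordinate could lose mass, so the total mass would increase.
- **(F2)** If $w_j^+>0$ and $g_i\le g_j$ for all $i>j$, then $\nu\le g_j+4/\Gamma$. Otherwise coordinate $j$ would lose more than $4h\Gamma^{j-1}$ and no later coordinate would gain mass, so the total mass would decrease.

Note that $4/\Gamma\le1/(8m)$.

**The descent.** Start at $e_0$ and perform stages $q=2,\dots,m$. The *source* of stage $q$ is $s=0$ if $q=2$, and $s=q-1$ otherwise. During stage $q$ we use the gradient $r$ with its $q$th entry raised to $r_s+1/(2m)$. The stage continues as long as $w_s>1/m^2$.

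By (F1) and induction, $\nu\ge r_s+1/(4m)$ throughout the stage, and all coordinates above $q$ stay zero. In stage $2$, coordinate $1$ also stays zero. The source is never clipped at zero, because $2h\Gamma^m\le1/m^2$. Each step therefore has the following effects:

- it lowers $w_s$ by at least $h\Gamma^s/(4m)$;
- it changes the coordinates below $s$ by at most $4h\Gamma^{s-1}$ in total;
- consequently, it raises $w_q$ by at least $h/(8m)$.

So the stage has at most $4m/(h\Gamma^s)$ steps, and the coordinates below $s$ gain at most $16m/\Gamma=1/m^2$ during it. At most $1/m^2$ is left on the source. By induction, $1-w_q\le2(q-1)/m^2$ at the end of stage $q$.

In particular, throughout stage $m$ the mass outside coordinates $m-1$ and $m$ is at most $2/m$, so $\langle r,w\rangle\le3/m$. This stage starts with $w_{m-1}\ge1-2/m$ and hence has at least $1/(4h\Gamma^{m-1})$ steps. Its points are the low points.

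In the stages $q\ge3$, (F2) gives $\nu\le r_2+3/(4m)=r_1-1/(4m)$. Each of their steps therefore raises both $w_0$ and $w_1$ by at least $h/(4m)$.

**The return.** After stage $m$ we use $g=r$. Fact (F2) has two consequences here.

- If $w^+\ne e_0$, then $\nu\le r_1+4/\Gamma$, so $w_0$ rises by at least $h/(4m)$.
- If $w_2^+>0$, then $\nu\le r_2+4/\Gamma$, so $w_1^+\ge h/(4m)$.

By the first, some step would eventually give $1-w_0^+\le h/m$. Consider the first such step. It has $w_1^+\le h/m$, so $r_1-\nu\le1/m$ and $r_0-\nu\le2/m$. The current point therefore satisfies $h/m<1-w_0\le3h/m$.

For this one step we use $g=r+5e_0/m$ instead. The multiplier $\nu=g_0-(1-w_0)/h$ is at least $r_1+3/m$. It sends coordinate $0$ to one and all other coordinates to zero, which closes the cycle.

Denote the points of the cycle by $w^i$ and the gradients used by $g^i$. Then $\|g^i-r\|\le5/m$. Stage $2$ has at most $4m/h$ steps, and every later step raises $w_0$ by at least $h/(4m)$. Hence $M\le8m/h$.

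**Separation.** Any two points of the cycle are at distance at least $h/(8m)$. There are three cases.

- The point $e_0$ and the points produced in stage $2$ are separated from one another by coordinate $2$.
- The later points are separated from one another and from $e_0$ by coordinate $0$.
- A point produced in stage $2$ has $w_1=0$ and $w_2\ge h/(8m)$, whereas a later point has $w_1\ge h/(4m)$ or $w_2=0$.

**The function.** Put $\rho=h/(20m)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Writing $y=w-w^i$, define
$$b_i(w)=\chi\Big(\frac{\|y\|^2}{\rho^2}\Big)\Big(\langle g^i-r,y\rangle-\frac{\|y\|_\Gamma^2}{2h}\Big).$$
These functions have disjoint supports, all contained in the band $|\sum_jw_j-1|\le2\rho\sqrt m$.

For $\|y\|\le\rho$, the second factor has absolute value at most $6\rho/m$, gradient norm at most $6/m$, and Hessian norm at most $1/h$. By the product rule, there is an absolute constant $A$ such that
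$$|b_i|\le\frac{A\rho}m,\qquad\|\nabla b_i\|\le\frac Am,\qquad\|\nabla^2b_i\|\le\frac A{m\rho}.$$

Let $\psi$ be the continuously differentiable function with the following properties:

- $\psi(0)=0$;
- $\psi''=-A/(m\rho)$ on $[1-2\rho\sqrt m,\,1+2\rho\sqrt m]$, and $\psi''=0$ elsewhere;
- $\psi'=A/m$ to the right of this interval.

Then $A/m\le\psi'\le5A/\sqrt m$. Define
$$\phi(w)=\langle r,w\rangle+\psi\Big(\sum_jw_j\Big)+\sum_ib_i(w).$$

The slope of $\psi$ dominates every first partial derivative of the $b_i$, so $\phi$ is monotone. On the band, $-\psi''$ dominates every second partial derivative of the $b_i$, so $\phi$ is DR-submodular. Also $\phi(0)=0$, $\phi(e_0)\ge1$, and $\phi(w)\le\langle r,w\rangle+6A/\sqrt m$ on $\Delta$.

Choose $m$ so that $4/m+6A/\sqrt m\le\delta$. Then (a) and (c) hold for all sufficiently large $B$ depending only on $m$.

If $\|y\|\le\rho/2$, then $\partial_j\phi(w)=g_j^i-y_j/(h\Gamma^j)+\psi'(\sum_lw_l)$. Hence, for such $w\in\Delta$,
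$$w_j+h\Gamma^j\partial_j\phi(w)=w_j^i+h\Gamma^j\big(g_j^i+\psi'(1)\big).$$
Therefore $\Pi_h(w,\nabla\phi(w))=\Pi_h(w^i,g^i)=w^{i+1}$. This proves (b) for $B\ge40m$.

For (d), omit $b_0$ from the sum. All the bounds above remain valid. The gradient at $e_0$ is now $r+\psi'(1)\mathbf 1$, whose largest entry is in coordinate $0$, so every exact step fixes $e_0$. Adding $ae_2$ with $a=5/(2m)$ turns this gradient into $g^0+\psi'(1)\mathbf 1$, which leads to $w^1$. ∎
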